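# Rigidity of Smooth Fan–Theobald Pairs of K-Convex Functions

Claude

*Autonomous unpublished manuscript*

The convex calculus of eigenvalues rests on the Fan–Theobald lemma. The lemma can be stated for a K-convex function on a finite-dimensional space and a second one on the dual space, with no inner product and no group. We determine the structure of such pairs when they are smooth, that is, $C^\infty$ wherever their values are interior to their ranges. Up to a piecewise linear folding of the range, which is absent if the level sets are connected, every smooth pair is a product of a linear isomorphism, gauges and isoparametric projections. The main step is a rigidity theorem: if a smooth pair with connected level sets is not a product and its range has dimension at least two, then there are inner products for which its two functions coincide. As an application, a smooth pair with connected level sets whose ranges are the cone of nonincreasing vectors in $\mathbb R^n$, $n\ge3$, is given by the eigenvalues of Hermitian matrices over the reals, the complex numbers, the quaternions or, for $n=3$, the octonions.

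## 1. Introduction

Vector-valued convex functions allow one chain rule to cover many constructions of convex analysis. Pennanen [17] developed such a calculus for *K-convex* functions. These are the functions $f$ from $X$ to $U$ with
$$f(tx+(1-t)x')-tf(x)-(1-t)f(x')\in K\qquad\forall t\in[0,1],$$
where $K\subset U$ is a convex cone. His principal example is the function listing the eigenvalues of a Hermitian matrix. There the general rules become explicit formulas, thanks to the Fan–Theobald lemma [17, Lemma 9.1]. He observes that the same holds in the normal decomposition systems of Lewis [14], which come with an inner product and a compact group. Neither structure occurs in the definition of K-convexity, so one may ask which other K-convex functions obey the lemma.

Let $X$ and $U$ be finite-dimensional real vector spaces. Let $\lambda:X\to U$ and $\mu:X^*\to U^*$ be functions whose ranges $\Delta$ and $\Delta'$ have interior points. We call $(\lambda,\mu)$ a *Fan–Theobald pair*, or simply a *pair*, if
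$$
\begin{aligned}
\sup\{\langle x,y\rangle\mid\lambda(x)=u\}&=\langle u,\mu(y)\rangle&&\forall u\in\Delta,\ y\in X^*,\\
\sup\{\langle x,y\rangle\mid\mu(y)=v\}&=\langle\lambda(x),v\rangle&&\forall v\in\Delta',\ x\in X.
\end{aligned}\tag{FT}
$$
This is exactly the condition for the conjugacy formula $(g\circ\lambda)^*=g^*\circ\mu$ and its dual, and it implies K-convexity. A point is *regular* if its value is interior to the range. The pair is *smooth* if both functions are $C^\infty$ on their regular points. For matrices, this is the smoothness of simple eigenvalues. Nothing is assumed at the other points. The pair is *connected* if the level sets of $\lambda$ are connected.

When $\dim U=1$, any norm and its dual norm form a pair, so the Euclidean example lies in an infinite-dimensional family. One might expect the eigenvalue function to have non-Euclidean deformations as well. The purpose of this paper is to show that, among smooth connected pairs, norms and their asymmetric versions are the only source of such freedom. If a smooth connected pair with $\dim U\ge2$ is not a product, then (FT) forces the existence of a finite reflection group on $U$ and of inner products for which $\mu=\lambda$ (Theorem 6.2). The level sets then form an isoparametric family, and the known classification of these families gives a complete list of smooth connected pairs (Theorem 6.3, Corollary 6.4). In particular, every factor with $\dim U\ge3$ that cannot be split further is a normal decomposition system. An arbitrary smooth pair is obtained from a connected one by a piecewise linear map of the range.

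Earlier abstract treatments of spectral functions assume an inner product. This is the case for normal decomposition systems [14, 15], for isometric hyperbolic polynomials [3], and for the Fan–Theobald–von Neumann systems of Gowda and Jeong [9, 10]. The last of these are the Euclidean pairs with $\mu=\lambda$, and they are the closest precedent for (FT). When a connected compact group is given, the relevant actions are the polar ones; see Dadok [6] and Gichev [8]. The spectral duality of Alfsen and Shultz [1] uses no inner product, but Jordan algebras are singled out there by further axioms, such as that certain faces are Hilbert balls. Barnum and Hilgert [2] assume a transitive group instead. Here the balls and the inner product are both deduced.

Once the inner product is known, the classification is due to others, notably Terng [20], Thorbergsson [23] and Chi [5]. Our construction of it borrows two ideas from differential geometry. Lemma 5.1 adapts the linking argument used for Dupin hypersurfaces in [22]. Lemma 6.1 is an affine counterpart of the homogeneous slice theorem of Heintze, Olmos and Thorbergsson [11]. It uses Szabó's observation [19] that a linear connection preserving convex bodies also preserves ellipsoids.

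Section 2 collects basic facts. Section 3 describes the K-Jacobian of $\lambda$ through linear sections, which we call chambers, and Section 4 studies how chambers meet. Section 5 reduces the problem to connected irreducible pairs, and Section 6 proves the main theorems. Section 7 returns to Hermitian matrices and shows by examples what happens without the assumptions.

## 2. Preliminaries

We follow the notation of [17, 18]. The level sets of a pair are denoted by $M_u=\lambda^{-1}(u)$ and $M'_v=\mu^{-1}(v)$. Interior points of $\Delta$ and $\Delta'$ are also called regular. By (FT),
$$\langle x,y\rangle\le\langle\lambda(x),\mu(y)\rangle,$$
and we say that $x$ and $y$ *commute* if equality holds. Every statement about pairs has a *dual*, obtained by exchanging $\lambda$ and $\mu$. Note that $\lambda$ determines $\mu$. Cartesian products of pairs are pairs. Two pairs are *equivalent* if they differ by linear changes of variables in $X$ and $U$.

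**Lemma 2.1.** *The first line of* (FT) *holds if and only if $(g\circ\lambda)^*=g^*\circ\mu$ for every $g:U\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}g\subset\Delta$.*

**Proof.** To compute $(g\circ\lambda)^*$, take the supremum first over $M_u$ and then over $u$. For the converse, let $g$ be the indicator of a point. □

Let $K$ be the polar cone of $\Delta'$. For $v\in\Delta'$, put
$$F(x,v)=\partial\langle v,\lambda\rangle(x).$$
In view of the next lemma and [17, Proposition 6.5], this is $D_K^*\lambda(x)(v)$, the value at $v$ of the adjoint K-Jacobian.

**Lemma 2.2.** *Let $(\lambda,\mu)$ be a pair.*

(i) *The function $\lambda$ is continuous, positively homogeneous and K-convex. Its level sets are compact, and $\Delta$ is a closed convex cone.*

(ii) *The set $F(x,v)$ is the convex hull of the points of $M'_v$ that commute with $x$. Every $y\in F(x,v)$ commutes with $x$ and satisfies $\mu(y)-v\in N_\Delta(\lambda(x))$.*

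(iii) *If $u\in\Delta$ is nonpositive on $\Delta'$, then $u=0$.*

**Proof.** For $v\in\Delta'$, the function $\langle v,\lambda\rangle$ is the support function of $M'_v$, and it is finite. Since $\Delta'$ spans $U^*$, this fact and its dual give the assertions on $\lambda$ and on its level sets. In particular, the suprema in (FT) are attained.

In (iii), the support function of $M_u$ is nonpositive, so $M_u=\{0\}$ and $u=0$. Thus $\lambda$ vanishes only at the origin, and the cone $\Delta$ is closed.

Let $y$ be regular, and let $x\in M_u$ and $x'\in M_{u'}$ commute with $y$. The vector $u+u'-\lambda(x+x')$ is nonnegative on $\Delta'$ by sublinearity. It is nonpositive at the interior point $\mu(y)$, so it is zero. Hence $\Delta$ is convex.

The first claim of (ii) is the formula for the subdifferential of a support function. If $y\in F(x,v)$, convexity of $\langle u,\mu\rangle$ gives $\langle u,\mu(y)\rangle\le\langle u,v\rangle$ for all $u\in\Delta$. On the other hand,
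$$\langle\lambda(x),v\rangle=\langle x,y\rangle\le\langle\lambda(x),\mu(y)\rangle .$$
This proves the rest. □

We recall the facts that we need on isoparametric submanifolds; see [16, 20]. A compact connected submanifold $M$ of a Euclidean space $X$ is *isoparametric* if its normal bundle is spanned by parallel fields whose shape operators have constant eigenvalues. Such an $M$ lies in a sphere, which we center at the origin. Fix a normal space $U$ of $M$. The focal points in $U$ form the mirrors of a finite reflection group $W$.

Assume that $\dim U\ge2$ and that $W$ acts irreducibly on $U$. The latter means that $M$ lies in no hyperplane and is not a product. The manifolds obtained by displacing $M$ along parallel normal fields partition $X$, and each meets a fixed closed chamber of $W$ in one point. The function $\lambda$ sending each of these manifolds to that point will be called an *isoparametric projection*. It is $C^\infty$ on its regular points. By Terng's convexity theorem [21], the orthogonal projection of $\lambda^{-1}(u)$ onto $U$ is $\operatorname{co}(Wu)$, and likewise for every other normal space. The normal spaces cover $X$, so $(\lambda,\lambda)$ is a smooth connected pair.

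The standard examples are the *Cartan projections*. Here $X=\mathfrak p$ for a Cartan decomposition $\mathfrak k\oplus\mathfrak p$ of a noncompact real simple Lie algebra, $U$ is a maximal abelian subspace of $\mathfrak p$, and the level sets are the orbits of the connected group generated by $\operatorname{ad}\mathfrak k$.

## 3. Chambers and K-Jacobians

In Sections 3–6, $(\lambda,\mu)$ is a smooth pair. A *chamber* $b$ consists of linear mappings $\iota_b:U\to X$ and $\jmath_b:U^*\to X^*$ such that
$$\lambda(\iota_bu)=u,\qquad\mu(\jmath_bv)=v,\qquad\langle\iota_bu,\jmath_bv\rangle=\langle u,v\rangle\qquad\forall u\in\Delta,\ v\in\Delta'.$$
For matrices, a chamber corresponds to an ordered family of orthogonal eigenlines. The chambers form a compact set $\mathcal B$. We say that $x$ *lies in* $b$ if $x\in\iota_b(\Delta)$, and we let $\mathcal B(x)$ be the set of such $b$.

**Lemma 3.1.**

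(i) *If $u$ is regular, then $\jmath_b=\nabla\lambda(\iota_bu)^*$. Every regular point lies in exactly one chamber.*

(ii) *If $v$ is regular and $x$ commutes with $\jmath_bv$, then $b\in\mathcal B(x)$. Hence $\mathcal B(x)\neq\emptyset$ for all $x$, and*
$$F(x,v)=\operatorname{co}\{\jmath_bv\mid b\in\mathcal B(x)\}\qquad\forall v\in\operatorname{int}\Delta'.$$
*No level set contains a nontrivial segment.*

(iii) *The set $\mathcal B$ is a compact smooth manifold on which $\iota$ and $\jmath$ are smooth. The mapping $(b,u)\mapsto\iota_bu$ is a diffeomorphism of $\mathcal B\times\operatorname{int}\Delta$ onto the set of regular points.*

**Proof.** If $x$ is regular and $v\in\Delta'$, Lemma 2.2(ii) shows that $\nabla\lambda(x)^*v$ is the only point of $M'_v$ commuting with $x$. This fact and its dual give the formula and the uniqueness in (i), as well as the first claim of (ii).

For existence, let $x$ be regular. Put $\jmath=\nabla\lambda(x)^*$ and $\iota=\nabla\mu(\jmath v)^*$ for some regular $v$. Then $\lambda\circ\iota$ and $\mu\circ\jmath$ are the identity on $\Delta$ and $\Delta'$, and $\iota\lambda(x)=x$. Differentiating $\lambda\circ\iota$ at $\lambda(x)$ gives $\jmath^*\iota=I$. Thus $(\iota,\jmath)$ is a chamber.

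Every $x$ commutes with some regular point, and the formula for $F(x,v)$ follows. Each point $\iota_bu$ of $M_u$ is the unique maximizer on $M_u$ of a regular point $\jmath_bv$. It is therefore not the midpoint of a segment in $M_u$.

The Jacobian of $\lambda$ is surjective at regular points, so $M_u$ is a manifold for regular $u$. For regular $u$ and $v$, the mappings $x\mapsto\nabla\lambda(x)^*v$ and $y\mapsto\nabla\mu(y)^*u$ are mutually inverse diffeomorphisms between $M_u$ and $M'_v$. Hence all these level sets induce the same smooth structure on $\mathcal B$. The tangent space $\ker\jmath_b^*$ of $M_u$ is complementary to $\iota_b(U)$, which proves (iii). □

Part (ii) extends the formula for the K-Jacobian in [17, Proposition 9.2]. We turn to second derivatives. For arbitrary $u\in U$ and $v\in U^*$, let $P_b(u)$ and $Q_b(v)$ be the derivatives at $b$ of $c\mapsto\iota_cu$ and $c\mapsto\jmath_cv$. They are linear in $u$ and $v$. On $T_b\mathcal B$, define
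$$B_{u,v}(\xi,\zeta)=\langle P_b(u)\xi,Q_b(v)\zeta\rangle .$$

**Lemma 3.2.**

(i) *The mapping $P_b(u)$ takes its values in $\ker\jmath_b^*$, and it is an isomorphism onto this space for regular $u$. The form $B_{u,v}$ is symmetric. It is nondegenerate if and only if $P_b(u)$ and $Q_b(v)$ are injective.*

(ii) *Let $Q_b(v)$ be injective. Then $b$ is a critical point of $c\mapsto\langle x,\jmath_cv\rangle$ if and only if $x=\iota_bu$ for some $u\in U$. The Hessian there is $-B_{u,v}$. In particular, $B_{u,v}$ is positive definite for regular $u$ and $v$.*

(iii) *Let $\sigma$ be a diffeomorphism between open subsets of $\mathcal B$ such that $\iota_{\sigma b}=\iota_b\,g(b)$ with $g(b)\in GL(U)$. Then*
$$P_{\sigma b}(w)\,d\sigma(\xi)=0\iff P_b(g(b)w)\,\xi=0,$$
*and in this case $dg(\xi)w=0$.*

**Proof.** The first claim follows from Lemma 3.1 and linearity in $u$. It says that the one-form $\langle d(\iota u),\jmath v\rangle$ vanishes, and exterior differentiation gives the symmetry. The pairing between $\ker\jmath_b^*$ and $\ker\iota_b^*$ is nondegenerate, which completes (i).

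In (ii), the range of $Q_b(v)$ is $\ker\iota_b^*$, whose annihilator is $\iota_b(U)$. The Hessian is found by differentiating $\langle\iota u,d(\jmath v)\rangle=0$. For regular $u$ and $v$, the critical point is a maximum.

In (iii), $g(b)=\jmath_b^*\iota_{\sigma b}$ is smooth, and
$$P_{\sigma b}(w)\,d\sigma(\xi)=P_b(g(b)w)\,\xi+\iota_b\,dg(\xi)w.$$
By (i), the ranges of both mappings $P$ meet $\iota_b(U)=\iota_{\sigma b}(U)$ only at the origin. □

Fix regular vectors $u_0$ and $v_0$, and give $\mathcal B$ the Riemannian metric $B_{u_0,v_0}$. The operators
$$A_b(u)=P_b(u_0)^{-1}P_b(u)$$
represent the forms $B_{u,v_0}$, so they are self-adjoint.

Let $\beta\in U^*$ with $\langle u_0,\beta\rangle>0$. We say that $\xi\in T_b\mathcal B$ has *weight* $\beta$ if $P_b(w)\xi=0$ for all $w\in\ker\beta$. Then
$$A_b(u)\xi=\frac{\langle u,\beta\rangle}{\langle u_0,\beta\rangle}\,\xi\qquad\forall u\in U. \tag{3.1}$$
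Consequently, vectors with nonproportional weights are orthogonal.

## 4. Walls

We first show that the two ranges are polyhedral and that their facets correspond. The relative interior of a facet will be called a *wall*.

**Proposition 4.1.** *There are finitely many $\alpha_i\in U^*$ and $a_i\in U$, $i\in I$, such that*
$$\Delta=\{u\mid\langle u,\alpha_i\rangle\ge0\ \forall i\},\qquad\Delta'=\{v\mid\langle a_i,v\rangle\ge0\ \forall i\}.$$
*The matrix $(\langle a_i,\alpha_j\rangle)$ is nonsingular, with ones on the diagonal and nonpositive entries elsewhere. If $u$ lies in the $i$th wall of $\Delta$, then $\mathcal B(\iota_bu)$ has at least two elements and equals*
$$\Pi_i(b):=\{c\mid\iota_c=\iota_b\text{ on }\ker\alpha_i\}=\{c\mid\jmath_c=\jmath_b\text{ on }\ker a_i\}.$$

**Proof.** Let $u$ be a boundary point at which $N_\Delta(u)$ is a ray $-\mathbb R_+\alpha$, and let $x\in M_u$. If $\mathcal B(x)$ were a singleton $\{b\}$, Lemma 3.1(ii) would make $\lambda$ differentiable at $x$ with Jacobian $\jmath_b^*$. This is impossible, because $\langle\alpha,\lambda\rangle$ has a minimum at $x$ and $\jmath_b\alpha\ne0$.

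Let $v\in\Delta'$. If $t\ge0$ and $v-t\alpha\in\Delta'$, then $F(x,v-t\alpha)\subset F(x,v)$, since $\langle\alpha,\lambda\rangle$ is nonnegative and vanishes at $x$. As $\mu$ is bounded on $F(x,v)$, there is a largest such $t$, say $t(v)$. By Lemma 2.2(ii) and maximality, the convex set $F(x,v-t(v)\alpha)$ lies in a level set of $\mu$. It is therefore a single point. Hence
$$(\jmath_b-\jmath_c)v=t(v)(\jmath_b-\jmath_c)\alpha\qquad\forall b,c\in\mathcal B(x),\ v\in\Delta'.$$
Taking $b\ne c$, we see that $t(v)=\langle a,v\rangle$ for some $a\in U$ with $\langle a,\alpha\rangle=1$. The vector $a$ depends only on $\alpha$ and is nonnegative on $\Delta'$. The projection $v\mapsto v-\langle a,v\rangle\alpha$ maps $\Delta'$ into itself, so $\Delta'\cap\ker a$ is a facet.

Take $v$ in the corresponding wall. The point $y=\jmath_bv$ is the same for all $b\in\mathcal B(x)$. Apply the dual argument to $y$. It gives a functional $\beta$ defining a facet of $\Delta$, with $\langle a,\beta\rangle=1$, such that the mappings $\iota_c$ of all chambers containing $y$ agree on $\ker\beta$. Two distinct such mappings also agree at $u$, so $u\in\ker\beta$ and $\beta=\alpha$. Thus $x$ and $y$ lie in the same chambers, and both descriptions of $\Pi_i(b)$ follow.

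A closed convex set with interior points is the intersection of its tangent half-spaces [18, Theorem 18.8]. This gives the descriptions of $\Delta$ and $\Delta'$, with a possibly infinite $I$. The projection $u\mapsto u-\langle u,\alpha_i\rangle a_i$ preserves $\Delta$. Applying it to a point of the $j$th wall, $j\ne i$, gives $\langle a_i,\alpha_j\rangle\le0$.

Let $J\subset I$ be finite, and suppose that $\sum_{j\in J}t_j\alpha_j$ vanishes at $a_k$ for all $k\in J$. Let $\gamma$ be the sum of the terms with $t_j>0$. The sign pattern gives $\langle a_k,\gamma\rangle\le0$ for every $k\in I$. Hence $-\gamma\in\Delta'$, and $-\gamma$ is nonpositive on $\Delta$. By the dual of Lemma 2.2(iii), $\gamma=0$, so no $t_j$ is positive. Changing signs, all $t_j$ vanish. Thus every finite principal submatrix is nonsingular, and $|I|\le\dim U$. □

The sets $\Pi_i(b)$ will be called *$i$-panels*. When $i$ is fixed, we drop the index and write
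$$e(b)=\iota_ba,\qquad f(b)=\jmath_b\alpha .$$

**Lemma 4.2.** *For $b$ and $c$ in a panel $\Pi$, we have $\langle e(b),f(c)\rangle\le1$, with equality only if $b=c$. The sets $\mathbb R_+e(\Pi)$ and $\mathbb R_+f(\Pi)$ are closed convex cones, and $\Pi$ is homeomorphic to the set of rays of either one.*

**Proof.** Splitting $u$ along $a$ and $\ker\alpha$, and $v$ along $\alpha$ and $\ker a$, we get
$$\langle\iota_bu,\jmath_cv\rangle=\langle u,v\rangle+\langle u,\alpha\rangle\langle a,v\rangle\big(\langle e(b),f(c)\rangle-1\big).$$
The first claim follows by taking $u$ and $v$ regular. It implies that $e$ and $f$ send distinct chambers of $\Pi$ to distinct rays.

Let $\Pi=\mathcal B(x)$ with $\lambda(x)$ in the wall. Let $v$ be regular and put $\bar v=v-\langle a,v\rangle\alpha$. Then
$$F(x,v)=\jmath_b\bar v+\langle a,v\rangle\operatorname{co}f(\Pi).$$
Every $y\in F(x,v)$ commutes with $x$ and has $\mu(y)=\bar v+t\alpha$ with $0\le t\le\langle a,v\rangle$. If $t>0$, then $y$ is regular, so $y=\jmath_b\bar v+tf(c)$ for some $c\in\Pi$. If $t=0$, then $y\in F(x,\bar v)=\{\jmath_b\bar v\}$. Thus $\operatorname{co}f(\Pi)\subset\mathbb R_+f(\Pi)$. The dual argument applies to $e$. □

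We say that $c$ is *opposite* to $b$ if $c\in\Pi(b)$ and $e(c)=-\kappa e(b)$ for some $\kappa>0$. Such a $c$ is unique, and
$$\iota_c=\iota_bS_b,\qquad S_bu=u-(1+\kappa)\langle u,\alpha\rangle a. \tag{4.1}$$

**Proposition 4.3.** *Let $u$ lie in the $i$th wall. The mapping $\pi(b)=\iota_bu$ has constant rank on each component of $\mathcal B$. For every $i$-panel $\Pi$, the cones*
$$E=\mathbb R_+e(\Pi),\qquad E'=\mathbb R_+f(\Pi)$$
*are subspaces. Thus $\Pi$ is a sphere, possibly of dimension zero, and $T_b\Pi=\ker P_b(u)$ consists of the vectors of weight $\alpha_i$. Every $b$ has an opposite $s_ib$, and $s_i$ is a smooth involution of $\mathcal B$.*

**Proof.** The rays of a closed convex cone form a contractible space unless the cone is a subspace. A contractible compact manifold without boundary is a point, and a panel has at least two points. So if some component of a panel is a compact manifold without boundary, both cones of Lemma 4.2 are subspaces.

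Let $D$ be the set of chambers that have an opposite. By compactness, $D$ is closed, $s_i$ is a continuous involution of $D$, and $\kappa$ is bounded away from zero and infinity.

Let $b\in\operatorname{int}D$. For $c$ near $b$, the point $\iota_cS_bu_0$ is regular and lies in the chamber $s_ic$. Hence $s_i$ is smooth on $\operatorname{int}D$. By invariance of domain it maps $\operatorname{int}D$ to itself, so it is a diffeomorphism of this set. By Lemma 3.2(iii), $P_b(w)$ is injective for $w\in S_b(\operatorname{int}\Delta)$. This set contains $u-tu_0$ for $0<t<t_0$, where $t_0$ does not depend on $b$. Therefore
$$A_b(u)\text{ has no eigenvalue in }(0,t_0)\qquad\forall b\in\operatorname{int}D. \tag{4.2}$$

Let $\mathcal C$ be a component of $\mathcal B$. Let $d$ be the maximal rank of $\pi$ on $\mathcal C$, and let $O\subset\mathcal C$ be the open set where it is attained. Given $b\in O$, choose a linear $p:X\to\mathbb R^d$ such that $p\circ\pi$ is a submersion at $b$. By Sard's theorem, there are $c$ arbitrarily close to $b$ for which $p(\pi(c))$ is a regular value of $p\circ\pi$ on $\mathcal C$. Then $\Pi(c)\cap\mathcal C$ lies in $O$, so it is a compact manifold without boundary, and $c\in D$. Since $D$ is closed, $O\subset\operatorname{int}D$.

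The operators $A_b(u)$ are positive semidefinite and continuous in $b$. By (4.2), their rank is still $d$ on the closure of $O$. Hence $O=\mathcal C$, and all the assertions follow. □

Let $\mathcal W$ be the group generated by the $s_i$. By (4.1), for each $\sigma\in\mathcal W$ we have $\iota_{\sigma b}=\iota_b\,g_\sigma(b)$ with $g_\sigma(b)\in GL(U)$. The cones $g_\sigma(b)\Delta$ will be called the *tiles* of $b$.

**Lemma 4.4.** *The orbit $\mathcal Wb$ is finite. The tiles of $b$ cover $U$ and have disjoint interiors, on which $P_b(u)$ is injective. If $u=g_\sigma(b)w$ with $w$ in the $i$th wall, then $\ker P_b(u)$ is the tangent space at $b$ of the sphere*
$$\Lambda=\sigma^{-1}\Pi_i(\sigma b),$$
*and $c\mapsto\iota_cu$ is constant on the component of $b$ in $\Lambda$.*

**Proof.** A regular point lies in only one chamber, so distinct elements of the orbit give tiles with disjoint interiors. The mappings $g_\sigma(b)=\jmath_b^*\iota_{\sigma b}$ and their inverses $\jmath_{\sigma b}^*\iota_b$ are uniformly bounded. Comparing volumes, there are finitely many tiles.

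By (4.1), the union of the tiles contains a neighborhood of each wall of each tile. The boundary of this union thus lies in finitely many subspaces of codimension two, so it is empty.

The claims on kernels follow from Lemma 3.2(iii). That lemma also shows that $g_\sigma(c)w$ is locally constant on $\Lambda$. Since $\iota_cg_\sigma(c)w=\iota_{\sigma c}w$ is constant on $\Lambda$, the last claim follows. □

## 5. Reduction to irreducible pairs

**Lemma 5.1.** *Let $\mathcal C$ be a component of $\mathcal B$, and let $x$ be regular. There is exactly one $(b,u)\in\mathcal C\times U$ such that $x=\iota_bu$ and $A_b(u)$ is positive definite.*

**Proof.** Put $h(c)=\langle x,\jmath_cv_0\rangle$. At a critical point $b$ we have $x=\iota_bu$, and $u$ is interior to a tile because $x$ is regular. By Lemmas 3.2 and 4.4, $h$ is a Morse function. We must show that it has only one local maximum on $\mathcal C$.

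As the level decreases, a component of the upper level set is born at each local maximum. Components can merge only at critical points $b$ where $B_{u,v_0}$ has exactly one negative eigenvalue. It suffices to show that no merging occurs there.

Choose a regular $u_1$ such that the line $u+\mathbb Ru_1$ misses all faces of codimension at least two of the tiles of $b$. Since $B_{u_1,v_0}$ is positive definite, there is a $t>0$ such that $B_{w,v_0}$ has a one-dimensional kernel for $w=u+tu_1$. Lemma 4.4 gives a circle $\Lambda$ through $b$ on which $\iota_cw=\iota_bw$. On this circle,
$$h(c)=\langle w,v_0\rangle-t\langle\iota_bu_1,\jmath_cv_0\rangle .$$
Hence $b$ is the unique minimizer of $h$ on $\Lambda$, and it is nondegenerate. The arc $\Lambda\setminus\{b\}$ thus joins the two ascending directions at $b$ within $\{h>h(b)\}$. □

**Proposition 5.2.** *There is a smooth connected pair $(\tilde\lambda,\tilde\mu)$ on the same spaces such that $\lambda=\rho\circ\tilde\lambda$. The range of $\tilde\lambda$ is a finite union of cones, each of which $\rho$ maps linearly and bijectively onto $\Delta$. The level sets of $\tilde\lambda$ are the components of those of $\lambda$. If $(\lambda,\mu)$ is itself connected, all its panels have positive dimension.*

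**Proof.** Call a panel *thin* if it has two points. Whether $\Pi_i(b)$ is thin depends only on the component of $b$. In the thin case $f(s_ib)$ is proportional to $f(b)$. Differentiating $e(s_ib)=-\kappa(b)e(b)$ and pairing with $f(b)$ then gives $d\kappa=0$, by Lemma 3.2(i).

Fix a component $\mathcal C$. For $b\in\mathcal C$, let $\Omega$ be the open convex cone of those $u$ for which $A_b(u)$ is positive definite. By Lemma 4.4, its closure is a union of tiles. Following generic segments from $\Delta$, we see that these are exactly the tiles reached by crossing only walls with thin panels. The corresponding mappings $g_\sigma$ are constant on $\mathcal C$, so $\Omega$ does not depend on $b\in\mathcal C$. Define $\Omega'\subset U^*$ dually.

Let $x$ be regular and $v\in\Omega'$. A maximizer $b$ of $c\mapsto\langle x,\jmath_cv\rangle$ on $\mathcal C$ satisfies $x=\iota_bu$ with $B_{u,v}$ positive definite. This form stays nondegenerate as $v$ moves to $v_0$ in $\Omega'$, so $u\in\Omega$. Thus $(b,u)$ is the element of Lemma 5.1, whatever $v$ is. By density of the regular points,
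$$\langle\iota_bu,\jmath_cv\rangle\le\langle u,v\rangle\qquad\forall b,c\in\mathcal C,\ u\in\operatorname{cl}\Omega,\ v\in\operatorname{cl}\Omega', \tag{5.1}$$
and every $x\in X$ has the form $\iota_bu$ with $b\in\mathcal C$ and $u\in\operatorname{cl}\Omega$. By (5.1), $\langle u,v\rangle=\max_{c\in\mathcal C}\langle x,\jmath_cv\rangle$ on $\Omega'$, so $u$ is determined by $x$. Put $\tilde\lambda(x)=u$, and define $\tilde\mu$ dually. Then (5.1) gives (FT), and the level sets are continuous images of $\mathcal C$.

The mapping $(b,u)\mapsto\iota_bu$ is a local diffeomorphism on $\mathcal C\times\Omega$, so $\tilde\lambda$ is smooth on its regular points. The same holds for $\tilde\mu$. Let $\rho=g_\sigma^{-1}$ on each tile $g_\sigma\Delta\subset\operatorname{cl}\Omega$. Then $\lambda=\rho\circ\tilde\lambda$, and each level set of $\lambda$ is a finite disjoint union of level sets of $\tilde\lambda$.

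Finally, suppose that $\mathcal B$ is connected and has thin $i$-panels. Then $\iota_bu_0=\iota_{s_ib}(S_b^{-1}u_0)$ gives two representations in Lemma 5.1, a contradiction. □

Call distinct $i,j\in I$ *adjacent* if $\langle a_i,\alpha_j\rangle\ne0$ or $\langle a_j,\alpha_i\rangle\ne0$. We call a smooth pair *irreducible* if the $a_i$ span $U$ and the resulting graph on $I$ is connected.

**Proposition 5.3.** *A smooth connected pair is equivalent to a product of smooth connected irreducible pairs and a pair in which $\lambda$ is a linear isomorphism. Either kind of factor may be absent.*

**Proof.** Let $I_1,\dots,I_m$ be the components of the graph. Put
$$U_0=\bigcap_i\ker\alpha_i,\qquad U_k=\operatorname{span}\{a_i\mid i\in I_k\},$$
and define $U_k'\subset U^*$ dually. By Proposition 4.1, $U=\bigoplus U_k$ and $U^*=\bigoplus U'_k$, and $U_k$ annihilates $U'_l$ for $k\ne l$. Also $\Delta=\sum\Delta_k$, where $\Delta_k=\Delta\cap U_k$, and similarly for $\Delta'$.

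Let $X_k=\lambda^{-1}(\Delta_k)$. By Lemma 2.2(iii),
$$X_k=\{x\mid\langle\lambda(x),v\rangle\le0\ \ \forall v\in\Delta'_l,\ l\ne k\},$$
so $X_k$ is a convex cone. All the mappings $g_\sigma(b)$ preserve $U_k$. Lemma 4.4 therefore gives $X_k=\bigcup_b\iota_b(U_k)$, and $X_k$ is a subspace. Define $X'_k\subset X^*$ dually.

For $k\ne l$, the pairing is nonpositive on $X_k\times X'_l$, hence zero. Since every point lies in a chamber, $X=\sum X_k$ and $X^*=\sum X'_k$. It follows that both sums are direct, and that $\lambda(\sum x_k)=\sum\lambda(x_k)$ for $x_k\in X_k$.

The restrictions to $X_k$ and $X'_k$ are the required factors. The vectors $a_i$ and $\alpha_i$ are determined by the ranges, so the factors with $k\ge1$ are irreducible. On $X_0$, both $\langle v,\lambda\rangle$ and its negative are convex for $v\in U'_0$. Hence $\lambda$ is linear there, and it is a bijection onto $U_0$. □

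## 6. The inner product

Throughout the next two results, the pair is smooth and connected. Then $\mathcal B$ is connected, and so are the panels. The first result explains why the freedom of choosing a norm disappears when a wall has a neighbor.

**Lemma 6.1.** *Suppose that $i$ is adjacent to some $j$. Then for every $i$-panel $\Pi$, the set $e(\Pi)$ is an ellipsoid in $E$ centered at the origin, and $f=L\circ e$ on $\Pi$ for a linear $L:E\to E'$.*

**Proof.** By Lemma 4.2 and Proposition 4.3, the pairing identifies $E'$ with the dual of $E$. The sets $e(\Pi)$ and $f(\Pi)$ bound mutually polar convex bodies, and $f(b)$ supports the first at $e(b)$. It is therefore enough to show that one of them is a centered ellipsoid. Passing to the dual pair if necessary, we may assume $\langle a_j,\alpha_i\rangle\ne0$.

Let $u$ lie in the $i$th wall, and let $\pi(b)=\iota_bu$. By the rank theorem, a neighborhood of each $b$ is mapped onto a submanifold through $\pi(b)$. The germ of this submanifold at $\pi(b)$ is constant along the compact connected fiber. Hence $M_u$ is a manifold and $\pi:\mathcal B\to M_u$ is a submersion. The spaces $E_x$ and $E'_x$ of the panels $\Pi_x=\pi^{-1}(x)$ form smooth vector bundles over $M_u$, since they are spanned by $e$ and $f$ along local sections of $\pi$.

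Call a section $z(t)\in E_{x(t)}$ along a curve *parallel* if $\dot z(t)$ annihilates $E'_{x(t)}$. This defines a linear connection on $E$. Call a vector in $T_b\mathcal B$ *horizontal* if it is orthogonal to the $i$-panel.

The horizontal space is the range of $A_b(u)$. It is invariant under every $A_b(w)$, because these operators are self-adjoint and act as scalars on $T_b\Pi$. So for a horizontal curve $b(t)$,
$$\frac d{dt}e(b)=P_b(a_i)\dot b\in\operatorname{rge}P_b(u)=T_{\pi(b)}M_u .$$
By Lemma 3.2(i), this tangent space is annihilated by $f(c)$ for every $c$ in the panel. Thus $e(b(t))$ is parallel.

Since $\mathcal B$ is compact, a curve in $M_u$ has a horizontal lift through every point of its initial fiber. It follows that parallel transport from $x$ to $x'$ maps $e(\Pi_x)$ onto $e(\Pi_{x'})$. Being linear, it also matches the centered ellipsoids of least volume enclosing these sets. Let $\varphi(b)$ be the norm of $e(b)$ with respect to this ellipsoid in $E_{\pi(b)}$. Then
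$$\varphi\text{ is constant along horizontal curves.}$$

Vectors tangent to a $j$-panel have weight $\alpha_j$, so they are horizontal. Since $j$-panels are connected, $\varphi\circ s_j=\varphi$.

Now let $b(t)$ be a curve in an $i$-panel. By Lemma 3.2(iii) and (4.1), the velocity of $s_jb(t)$ has weight
$$\alpha_i-(1+\kappa)\langle a_j,\alpha_i\rangle\,\alpha_j,$$
where $\kappa>0$ is the factor in (4.1) for the index $j$. The coefficient of $\alpha_j$ is positive, so this weight is not proportional to $\alpha_i$. Hence $s_jb(t)$ is horizontal, and $\varphi(b(t))=\varphi(s_jb(t))$ is constant. Thus $\varphi$ is constant on $i$-panels, which proves the lemma. □

**Theorem 6.2.** *Let $(\lambda,\mu)$ be a smooth connected irreducible pair with $\dim U\ge2$. Then there are inner products on $X$ and $U$ such that, after the corresponding identifications of dual spaces,*
$$\mu=\lambda,\qquad|\lambda(x)|=|x|\quad\forall x\in X.$$
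*Moreover, $\lambda$ is an isoparametric projection.*

**Proof.** *The reflection group.* Lemma 6.1 applies to every $i$. It gives $e(s_ib)=-e(b)$ and $f(s_ib)=-f(b)$. Hence
$$\iota_{s_ib}=\iota_bR_i,\qquad\jmath_{s_ib}=\jmath_bR_i^*,\qquad\text{where }R_iu=u-2\langle u,\alpha_i\rangle a_i .$$
By Lemma 4.4, the group $W$ generated by the reflections $R_i$ is finite, and $\Delta$ is one of its closed chambers. Identify $U^*$ with $U$ by a $W$-invariant inner product. Then $\alpha_i$ is a positive multiple of $a_i$, so $\Delta'=\Delta$. The group $W$ acts irreducibly on $U$, and it acts on $\mathcal B$ by the diffeomorphisms $b\mapsto bw=(\iota_bw,\jmath_bw)$.

*The tangent spaces.* Write the mirrors of $W$ as $\ker\beta$ with $\langle u_0,\beta\rangle>0$. Let $V_\beta\subset T_b\mathcal B$ be the space of vectors of weight $\beta$. By Lemma 4.4, $P_b(u)$ is injective when $u$ lies on no mirror.

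Suppose that $u$ lies on exactly one mirror $\ker\beta$. Then $u=wu'$ with $w\in W$ and $u'$ in some wall, say the $i$th. The kernel of $P_b(u)$ is tangent to the sphere $\Pi_i(bw)w^{-1}$. Along this sphere, the restrictions of both $\iota$ and $\jmath$ to $\ker\beta$ are constant. Thus the kernel equals $V_\beta$, it is nonzero, and its dimension does not depend on $b$. For each $\xi\in V_\beta$ there are $z\in X$ and $z^*\in X^*$ such that
$$P_b(u)\xi=\langle u,\beta\rangle z,\qquad Q_b(u)\xi=\langle u,\beta\rangle z^*\qquad\forall u\in U. \tag{6.1}$$

Choose $u$ so that no point of $u+\mathbb Ru_0$ lies on two mirrors. The eigenspaces of the self-adjoint operator $A_b(u)$ are then the spaces $V_\beta$. Therefore
$$T_b\mathcal B=\bigoplus_\beta V_\beta. \tag{6.2}$$

*The Hessian.* Let $q(x)=\frac12|\lambda(x)|^2$. For regular $u$, Lemma 3.1(i) gives $\nabla q(\iota_bu)=\jmath_bu$. Differentiate this in $u$ and in $b$, and use (6.1) and (6.2). We find that the Hessian of $q$ at $\iota_bu$ is the unique linear mapping $H_b:X\to X^*$ with
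$$H_b\iota_b=\jmath_b,\qquad H_bP_b(u')=Q_b(u')\quad\forall u'\in U. \tag{6.3}$$
In particular, it does not depend on $u$, and $H_{bw}=H_b$ for all $w\in W$.

We claim that $dH(\xi)=0$ for every $\xi\in V_\beta$. The third derivative of $q$ at $\iota_bu$ equals $dH(\xi)$ in the direction $P_b(u)\xi$, and it vanishes in the directions of $\iota_b(U)$. By its symmetry, $dH(\xi)$ vanishes on $\iota_b(U)$.

Let $\xi'\in V_{\beta'}$ correspond to $z'$ in (6.1). Symmetry also gives
$$\langle u,\beta'\rangle\,dH(\xi)z'=\langle u,\beta\rangle\,dH(\xi')z\qquad\forall u\in\operatorname{int}\Delta .$$
If the two mirrors are different, it follows that $dH(\xi)z'=0$.

It remains to treat $\beta'=\beta$. Since $H$ is $W$-invariant, we may assume $\beta=\alpha_i$. For $c$ in the panel $\Pi=\Pi_i(b)$, the space $E$ is spanned by $e(c)$ and $de(T_c\Pi)$. By (6.3) and Lemma 6.1, the restriction of $H_c$ to $E$ is therefore $|a_i|^2L$, which does not depend on $c\in\Pi$. As $z'\in E$, we again get $dH(\xi)z'=0$. This proves the claim.

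By (6.2) and connectedness of $\mathcal B$, the mapping $H_b$ is a constant $H$. It is symmetric, being a Hessian. Every $x$ has the form $\iota_bu$ with $u=\lambda(x)$, and then $Hx=\jmath_bu$. Thus
$$\langle x,Hx\rangle=|\lambda(x)|^2,\qquad\mu(Hx)=\lambda(x),$$
and $H$ is the required inner product.

*The level sets.* For this inner product, $\iota_b$ is an isometry of $U$ onto the normal space of $M_{u_0}$ at $\iota_bu_0$. The normal fields $b\mapsto\iota_bu$ have tangential derivatives, so they are parallel. Their shape operators $-A_b(u)$ have constant eigenvalues by (3.1) and (6.2). Hence $M_{u_0}$ is isoparametric, its reflection group is $W$, and its parallel manifolds are the level sets of $\lambda$. □

By a *smooth gauge* we mean a sublinear function on a space of dimension at least two that is positive away from the origin and that, together with its polar, is $C^\infty$ there.

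**Theorem 6.3.**

(i) *A pair is smooth and connected if and only if $\lambda$ is equivalent to a finite product of linear isomorphisms, smooth gauges and isoparametric projections.*

(ii) *In every smooth pair, $\lambda=\rho\circ\tilde\lambda$, where $\tilde\lambda$ is as in* (i) *and $\rho$ is piecewise linear and finite-to-one. The components of the level sets of $\lambda$ are the level sets of $\tilde\lambda$.*

**Proof.** Each of the three kinds of functions belongs to a smooth connected pair, and these properties pass to products. Conversely, apply Proposition 5.3. An irreducible factor with $\dim U=1$ has $\Delta=\Delta'=\mathbb R_+$, and (FT) then says that $\lambda$ and $\mu$ are mutually polar gauges. The other irreducible factors are covered by Theorem 6.2. Part (ii) follows from Proposition 5.2. □

Thorbergsson [23] proved that an isoparametric projection with $\dim U\ge3$ is a Cartan projection. For $\dim U=2$, the submanifold is an isoparametric hypersurface in a sphere. By the classification completed in [5] (see the references there), such a hypersurface is homogeneous, in which case it comes from a Cartan projection, or it belongs to the Clifford families of [7]. This gives the following.

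**Corollary 6.4.** *Let $(\lambda,\mu)$ be a smooth connected pair that is not a product.*

(i) *If $\dim U\ge3$, then $\lambda$ is equivalent to the Cartan projection of a real simple Lie algebra. In particular, a compact linear group acts transitively on each level set, and $\lambda$ comes from a normal decomposition system* [15].

(ii) *If $\dim U=2$, then $\lambda$ is equivalent to a Cartan projection or to the isoparametric projection of a Clifford family.*

## 7. The eigenvalue function on Hermitian matrices

Let $\mathbb R^n_\downarrow$ be the cone of vectors with nonincreasing coordinates, and identify $\mathbb R^n$ with its dual in the usual way. The following is a converse to the Fan–Theobald lemma.

**Theorem 7.1.** *Let $n\ge3$, and let $\lambda:X\to\mathbb R^n$ and $\mu:X^*\to\mathbb R^n$ satisfy* (FT)*, both with range $\mathbb R^n_\downarrow$. Assume that they are $C^\infty$ wherever their coordinates are distinct, and that the level sets of $\lambda$ are connected. Then there is a linear isomorphism of $X$ onto the Hermitian $n\times n$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or over $\mathbb O$ with $n=3$, under which $\lambda$ is the eigenvalue function. So is $\mu$, when the dual space is identified by the pairing $\operatorname{Re}\operatorname{tr}(AB)$.*

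**Proof.** In Proposition 4.1 we may take $\langle u,\alpha_i\rangle=u_i-u_{i+1}$, and the sign conditions force $a_i=\alpha_i/2$. By Proposition 5.3, the pair is the product of a one-dimensional linear factor and an irreducible factor. By Theorem 6.2, the latter is an isoparametric projection whose group is the symmetric group on $n$ letters.

If $n=3$, its regular level sets are isoparametric hypersurfaces of a sphere with three principal curvatures. By Cartan [4], these are the isospectral sets of traceless Hermitian $3\times3$ matrices over $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$.

If $n\ge4$, Corollary 6.4 applies. The real simple Lie algebras with restricted Weyl group of type $A_{n-1}$ are $\mathfrak{sl}(n,\mathbb F)$ with $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ [12, Chapter X]. For these, $\mathfrak p$ is the space of traceless Hermitian matrices.

The identification of the ranges is unique up to a positive factor and the reversal $u\mapsto(-u_n,\dots,-u_1)$. Both are absorbed by multiplying the traceless matrices by a real number. The linear factor supplies the trace, and $\mu$ is determined by $\lambda$. □

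The restriction $n\ge3$ is necessary. For every smooth gauge $\gamma$, the function
$$\lambda(t,z)=(t+\gamma(z),\,t-\gamma(z))$$
satisfies the other hypotheses with $n=2$. Under those hypotheses, Theorem 7.1 says that the conjugacy formula of Lewis [13] characterizes Hermitian matrices as soon as there are three eigenvalues.

We end with two examples. They show that (FT) alone gives neither a reflection group nor matching ranges.

**Example 7.2 (connectedness).** Let $T_1$ be an equilateral triangle inscribed in the unit circle of $X=\mathbb R^2$. Let $T_2$ be its rotation by an angle $\theta\in(0,\pi/3]$. The six vertices divide the plane into sectors. Let $\lambda$ be linear on each sector, with value $(1,0)$ at the vertices of $T_1$ and $(0,1)$ at those of $T_2$. Let $\mu$ be the pair of support functions of $T_1$ and $T_2$.

Vertices of $T_1$ and $T_2$ that maximize a common nonzero linear function make an angle of at most $2\pi/3$, so they are consecutive. This gives the first line of (FT). For any two consecutive vertices, $\mu$ maps the intersection of their normal cones linearly onto the cone generated by $(1,c)$ and $(c,1)$, where $c=2\cos(\pi/3-\theta)$. This gives the second line.

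The pair is smooth, its level sets are finite, and
$$\langle a_1,\alpha_2\rangle\langle a_2,\alpha_1\rangle=c^{-2}.$$
This number takes every value in $[1/4,1)$. For a chamber of a finite reflection group it must equal $\cos^2(\pi/k)$ for an integer $k$. Thus the folding in Theorem 6.3(ii) need not come from a group.

**Example 7.3 (smoothness).** On $X=\mathbb R^3$, let
$$
\begin{aligned}
\lambda(t,z_1,z_2)&=\big(t+|z_1|,\ -t+|z_2|\big),\\
\mu(s,w_1,w_2)&=\big(\max\{|w_1|,|w_2|+s\},\ \max\{|w_1|-s,|w_2|\}\big).
\end{aligned}
$$
The set $M_u$ is given by $-u_2\le t\le u_1$, $|z_1|=u_1-t$ and $|z_2|=u_2+t$. The set $M'_v$ is the boundary of the rectangle $|w_1|\le v_1$, $|w_2|\le v_2$ in the plane $s=v_1-v_2$. Computing their support functions verifies (FT), and all level sets are connected. Here $\Delta$ is a half-plane while $\Delta'$ is a quadrant, so even Proposition 4.1 fails.

We do not classify nonsmooth pairs, nor the foldings that can occur in Theorem 6.3(ii).
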